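\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Prec}{\mathrm{Prc}}
\newcommand{\Marg}{\mathrm{Marg}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\List}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ee}{\mathrm{e}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}

\title{Derandomizing the Shapley Value\\
of Minimum Cost Spanning Tree Games:\\
A Quasi-Polynomial Time Approximation Scheme\\ for Saving Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
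\maketitle

\begin{abstract}
We give a deterministic quasi-polynomial time approximation scheme for the Shapley value of the saving game of a minimum cost spanning tree (MCST) game. For $n$ players and $0<\eps<1$, we construct an explicit list of $\exp(\tO(\eps^{-2}\log^3 n))$ permutations. For every choice of non-negative edge weights, averaging marginal contributions over this one list gives each player's Shapley value in the saving game within relative error $\eps$. The earlier approximation scheme for this problem relies on random sampling. Our proof replaces connectivity by effective resistance and studies the latter at complex conductances. For any fixed accuracy, the same construction gives deterministic quasi-polynomial time algorithms for Shapley--Shubik indices of two-terminal connectivity games and monotone formulas (with additive error), and for two-terminal percolation thresholds of finite graphs (with relative error).
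\end{abstract}

\section{Introduction}\label{section:intro}

When several agents build a network that links them to one supplier, a cheapest network is easy to find. It is harder to decide what each agent should pay. An agent may serve as a relay for others, and the worth of this service depends on which other agents take part.

The question goes back to Claus and Kleitman~\cite{CK}. Bird~\cite{Bird} modeled it as a cooperative game, the minimum cost spanning tree game (MCST game), and also considered the saving game, which records what a coalition gains over connecting its members separately. The Shapley value~\cite{Shapley} gives each player his or her average marginal contribution over all arrival orders. Kar~\cite{Kar} axiomatized it for MCST games, and Ando~\cite{Ando} proved that computing it is \#P-hard.

Exact polynomial time algorithms are known for special weights, such as ultrametrics~\cite{AK} and 0-1 weights whose zero-weight edges form a chordal graph~\cite{Ando}. For general weights, Ando and Takase~\cite{AT} analyzed Monte Carlo sampling with additive error. Takase and Ando~\cite{TA} proposed a deterministic polynomial time method and assessed its accuracy by experiments. Recently, Jimbo and Matsui~\cite{JM} showed that passing to the saving game makes a relative-error guarantee possible for every player: sampling random permutations is a fully polynomial-time randomized approximation scheme (FPRAS).

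This leaves open whether the guarantee can be had without randomness. The question is a natural one in cost sharing, since payments obtained by sampling change from run to run and are accurate only with high probability. The obstacle is that a marginal contribution depends on whether given vertices are connected in a random induced subgraph, possibly by very long paths. To our knowledge, the literature contains no deterministic subexponential time algorithm that achieves an arbitrary fixed relative error for every player under general weights.

In this paper, we give such an algorithm with quasi-polynomial running time. Given $n\geq2$ and a rational $0<\eps<1$, we construct a list of
\[
 \exp\bigl(\tO(\eps^{-2}\log^3 n)\bigr)
\]
permutations in time of the same order, where $\tO$ hides factors polynomial in $\log\log n$ and $\log(1/\eps)$. The list does not depend on the edge weights. For every MCST-saving game with $n$ players and non-negative weights, the average $\phi^A_i$ of the marginal contributions of player $i$ over the list satisfies
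\[
 (1-\eps)\phi_i\leq\phi^A_i\leq(1+\eps)\phi_i\qquad\text{for every player }i,
\]
where $\phi$ is the Shapley value (Theorem~\ref{Theorem:main}). As in~\cite{JM}, the error is relative to the player's saving, not to his or her cost share. We do not obtain a polynomial running time.

The result follows from a general theorem on connectivity in contact networks (Theorem~\ref{Theorem:events}). For fixed accuracy, the method also gives deterministic quasi-polynomial time algorithms for two further problems. One is additive approximation of the Shapley--Shubik index of a monotone formula or of a two-terminal connectivity game. The other is relative approximation of the two-terminal percolation threshold of a finite graph. In both cases the graph may be directed.

The proof has three steps. First, we give each player an arrival time that is a sum of polylogarithmically many bits, and we express marginal contributions by bottleneck path values. Second, we replace a bottleneck value by an effective resistance. This resistance is holomorphic and has positive real part on a complex domain of constant width, whatever the size of the graph. Hence each layer of bits can be made pseudorandom with little change in the expected resistance. Third, the passage to resistances causes a small error in time, and this error is absorbed by the average over the player's own arrival time.

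Several ingredients come from earlier work. From~\cite{JM} we take the use of the saving game, the lower bound for non-null players, and the reduction to 0-1 weights based on~\cite{NMT}. Adding independent pseudorandom vectors and replacing them one at a time is a method of Kane~\cite{Kane} and of Chattopadhyay, Hatami, Hosseini and Lovett~\cite{CHHL}. Our splitting of a Taylor series into a part with small coefficients and a uniformly small tail follows Chattopadhyay et al.~\cite{CGLLS}. The link between resistances and bottlenecks is the critical path analysis of Ambegaokar, Halperin and Langer~\cite{AHL}, and the positivity of the real part is classical; see~\cite{COSW}. We also use the localization theorem of Schild, Rao and Srivastava~\cite{SRS}. In related work, Doron et al.~\cite{DMVZ} construct spectral sparsifiers by sampling edges with bounded independence. Their sampling probabilities are chosen from effective resistances, whereas ours are dictated by the game and may lie near a percolation threshold.

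Section~\ref{section:pre} fixes notation and states the results that we quote. Section~\ref{section:marginal} describes marginal contributions by connectivity events. Section~\ref{section:method} gives the algorithm and its analysis. Section~\ref{section:applications} treats the further applications, and Section~\ref{section:conclusion} returns to cost shares and concludes.

\section{Preliminaries}\label{section:pre}

Let $N=\{1,\ldots,n\}$ be the set of players, where $n\geq 2$. Let $r$ be the root and put $N_r=N\cup\{r\}$. Every edge of the complete graph on $N_r$ has a weight $w(i,j)\geq0$. The \emph{MCST game} $(N,c)$ assigns to $S\subseteq N$ the minimum weight $c(S)$ of a tree with vertex set $S\cup\{r\}$. The \emph{MCST-saving game} $(N,v)$ is given by
\[
 v(S)=\sum_{i\in S}w(r,i)-c(S).
\]
Both games are called \emph{simple} if all weights are $0$ or $1$. In statements on running time, the weights are rational.

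Let $\Pi_N$ be the set of permutations of $N$. For $\pi\in\Pi_N$, let $\Prec(\pi,i)$ be the set of players that come before $i$ in the sequence $\pi(1),\ldots,\pi(n)$. Marginal contributions and the Shapley value are defined by
\[
 \Marg(\pi,i)=v(\Prec(\pi,i)\cup\{i\})-v(\Prec(\pi,i)),\qquad
 \phi_i=\frac1{n!}\sum_{\pi\in\Pi_N}\Marg(\pi,i).
\]
The Shapley value of $(N,c)$ is then $\varphi_i=w(r,i)-\phi_i$. We write $\chi[\cdot]$ for the indicator of a statement, $\one_S$ for the indicator vector of a set $S$, and $\one_i$ for $\one_{\{i\}}$.

A \emph{contact network} $\Gamma$ is an undirected multigraph with two distinct terminals $s,t$, in which each edge $e$ has a label $\lab(e)\in N_r$. Labels may be repeated. The \emph{size} of $\Gamma$ is its number of edges. A coalition $S$ \emph{connects} $\Gamma$ if some $s$-$t$ path has all its labels in $S\cup\{r\}$.

Next, consider a connected loopless multigraph with terminals $s\neq t$ and conductances $\sigma_e>0$. Let $D$ be its signed edge-vertex incidence matrix with the column of $t$ removed. Put $C=\mathrm{diag}(\sigma_e)$ and $\Lambda=D^{\top}CD$. The \emph{effective resistance} between the terminals and the \emph{transfer impedance matrix} are
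\begin{equation}\label{eq:R}
 R=\one_s^{\top}\Lambda^{-1}\one_s,\qquad Q=C^{1/2}D\Lambda^{-1}D^{\top}C^{1/2}.
\end{equation}
The matrix $Q$ is the orthogonal projection onto the range of $C^{1/2}D$. The value $R$ is non-increasing in each conductance (Rayleigh monotonicity) and is homogeneous of degree $-1$. We write $|Q|$ for the matrix of absolute values of the entries of $Q$, and similarly for vectors.

\begin{Theorem}[{Schild, Rao and Srivastava~\cite[Theorem 1.5]{SRS}}]\label{Theorem:SRS}
For a graph with $q$ vertices and arbitrary positive conductances, the spectral norm of $|Q|$ is $O(\log^2q)$.
\end{Theorem}

Parallel edges are harmless here. Splitting edges into parallel edges of the same total conductance replaces $|Q|$ by $V|Q|V^{\top}$, where $V$ has orthonormal columns. Thus we may fix a positive integer $C_0$ such that, for every $m\geq2$, the norm is at most $C_0\lceil\log_2m\rceil^2$ for all connected loopless multigraphs with at most $m+1$ edges.

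Our source of pseudorandomness is the following standard construction.

\begin{Theorem}[Naor and Naor~\cite{NN}; see also~\cite{AGHP}]\label{Theorem:NN}
Given $k\geq1$ and $0<\beta\leq1/2$, one can deterministically construct a multiset $\Omega$ of $(k\log n/\beta)^{O(1)}$ vectors in $\{-1,1\}^N$, in time polynomial in $n$, $k$ and $1/\beta$, such that a uniformly random $Y'\in\Omega$ satisfies
\[
 \Bigl|\Exp\Bigl[\prod_{u\in I}Y'_u\Bigr]\Bigr|\leq\beta\qquad(\forall I\subseteq N,\ 1\leq|I|\leq k).
\]
\end{Theorem}

\section{Marginal Contributions in MCST-Saving Games}\label{section:marginal}

In this section, we write a marginal contribution in a simple MCST-saving game as a sum of indicators. There is no subtraction in the sum, so it will be enough to approximate each term with relative error.

Let $i\in N$ and $J\subseteq N\setminus\{i\}$ with $|J|\leq1$. Let $\Gamma$ be a contact network with no label in $J\cup\{i\}$. We call
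\[
 \Ev(i,J,\Gamma)=\{\pi\in\Pi_N\mid J\subseteq\Prec(\pi,i),\ \text{and }\Prec(\pi,i)\text{ does not connect }\Gamma\}
\]
a \emph{cut event}. Its \emph{network size} is the size of $\Gamma$.

\begin{Theorem}\label{Theorem:decomp}
Let $(N,v)$ be a simple MCST-saving game and $i\in N$. There are cut events $\Ev_j$ of network size less than $n^2$, indexed by the players $j\neq i$ with $w(i,j)=0$, such that
\[
 \Marg(\pi,i)=\sum_j\chi[\pi\in\Ev_j]\qquad(\forall\pi\in\Pi_N).
\]
\end{Theorem}

\begin{proof}
Let $G$ be the graph on $N_r$ formed by the edges of weight zero, and let $A$ be the set of neighbors of $i$ in $G$. The cost of a coalition $S$ is the number of components of $G[S\cup\{r\}]$ minus one. Fix $S\subseteq N\setminus\{i\}$, and suppose that $\kappa$ of these components meet $A$. Then $c(S\cup\{i\})=c(S)+1-\kappa$, and so
\[
 v(S\cup\{i\})-v(S)=w(r,i)-1+\kappa=\kappa-\chi[r\in A].
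\]
Order the vertices by $r<1<\cdots<n$. Call a vertex of $A\cap(S\cup\{r\})$ a \emph{leader} if it is the least element of $A$ in its component of $G[S\cup\{r\}]$. There are $\kappa$ leaders, and $r$ is a leader exactly when $r\in A$. Hence $v(S\cup\{i\})-v(S)$ is the number of leaders in $N$.

For $j\in A\cap N$, we build a contact network $\Gamma_j$ from $G-i$. Subdivide each edge $\{u,u'\}$ once, and label the half at $u$ by $u$ and the half at $u'$ by $u'$. Then change every label $j$ to $r$. Put $s=j$, and join a new vertex $t$ to every $j'\in A$ with $j'<j$ by an edge labeled $r$. The size of $\Gamma_j$ is at most $n(n-1)+(n-1)<n^2$, and neither $i$ nor $j$ occurs as a label.

If $j\in S$, then $S$ connects $\Gamma_j$ if and only if $G[S\cup\{r\}]$ has a path from $j$ to a smaller element of $A$. Therefore $j$ is a leader for $S=\Prec(\pi,i)$ if and only if $\pi$ belongs to $\Ev_j=\Ev(i,\{j\},\Gamma_j)$.
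\end{proof}

The next lemma is the argument of~\cite[Corollary 3.2]{JM}, applied to a single event.

\begin{Lemma}\label{Lemma:LB}
A non-empty cut event contains at least a $1/n^2$ fraction of all permutations.
\end{Lemma}

\begin{proof}
If $\Ev(i,J,\Gamma)$ is non-empty, then the empty coalition does not connect $\Gamma$. Neither does $J$, since no label lies in $J$. So the event contains every permutation with $\Prec(\pi,i)=J$. Such permutations form a fraction $1/n$ or $1/(n(n-1))$ of $\Pi_N$.
\end{proof}

\section{Deterministic Method}\label{section:method}

We now construct a list of permutations that serves all cut events of network size less than $m$. For MCST-saving games we will take $m=n^2$. Fix an integer $m\geq n$ and a rational $0<\eps<1$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
 \eta=\frac{\eps}{8},\qquad \delta=\frac{\eta}{2n^2},\qquad
 \Delta=2\Bigl\lceil\log_2\frac m\delta\Bigr\rceil,\qquad
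 T=\Bigl\lceil\frac{5000\Delta^3}{\eta^2}\Bigr\rceil,\\
 k=\Bigl\lceil\log_3\frac{10T}{\eta}\Bigr\rceil,\qquad
 L=C_0\lceil\log_2m\rceil^2,\qquad \beta=(6L)^{-k}.
\end{gathered}
\end{equation}
Let $\Omega$ be the multiset of Theorem~\ref{Theorem:NN} for these values of $k$ and $\beta$. A sequence $(y^1,\ldots,y^T)$ of vectors in $\{-1,1\}^N$ defines a vector of \emph{arrival times}
\begin{equation}\label{eq:x}
 x=\sum_{\tau=1}^T\frac{\one_N+y^\tau}{2}\in\{0,1,\ldots,T\}^N.
\end{equation}
For each sequence in $\Omega^T$, sort the players by non-decreasing arrival time, breaking ties by index. Let $\List(n,m,\eps)$ be the resulting list of $M=|\Omega|^T$ permutations, with repetitions kept.

\begin{algorithm}
\caption{}\label{algo}
\begin{algorithmic}
\Input non-negative weights $w$ on the complete graph on $N_r$, and a rational $0<\eps<1$.
\Output an approximation $\phi^A$ of the Shapley value of the MCST-saving game.
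\State Set $m\gets n^2$, compute the parameters~\eqref{eq:param}, and construct $\Omega$.
\State Set $\phi^A_i\gets0$ for all $i\in N$.
\ForAll{$(y^1,\ldots,y^T)\in\Omega^T$}
\State Compute $x$ by~\eqref{eq:x}, and let $\pi$ sort the players by $x$, breaking ties by index.
\State Add $\Marg(\pi,i)/|\Omega|^T$ to $\phi^A_i$ for all $i\in N$.
\EndFor
\State Return $\phi^A$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{Lemma:size}
The list $\List(n,m,\eps)$ has length $\exp(\tO(\eps^{-2}\log^3m))$ and can be generated in time of the same order. Here $\tO$ hides factors polynomial in $\log\log m$ and $\log(1/\eps)$.
\end{Lemma}

\begin{proof}
Since $m\geq n$, we have $\Delta=O(\log(m/\eps))$ and $T=O(\eps^{-2}\log^3(m/\eps))$. Moreover, $k=O(\log(\Delta/\eps))$ and $\log|\Omega|=O(k\log(6L))$. Thus $\log M=T\log|\Omega|=\tO(\eps^{-2}\log^3m)$. Once $\Omega$ is constructed, each permutation takes time polynomial in $n$ and $\log M$.
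\end{proof}

For the analysis, let $X$ be the vector~\eqref{eq:x} when $y^1,\ldots,y^T$ are independent and uniform on $\{-1,1\}^N$. Let $X'$ be the same vector when they are independent and uniform on $\Omega$. The coordinates of $X$ are independent binomial variables with parameters $T$ and $1/2$.

\subsection{Effective Resistance}

An \emph{affine network} is a connected loopless multigraph with terminals $s\neq t$, in which each edge $e$ carries an affine function
\[
 \lambda_e(x)=a_{e0}+\sum_{u\in N}a_{eu}x_u\qquad\text{with}\qquad\sum_{u\in N}|a_{eu}|\leq2.
\]
All coefficients are real. For $x\in\mathbb R^N$, let $R(x)$ be the effective resistance when edge $e$ has conductance $\exp(-\lambda_e(x)/2)$. The \emph{bottleneck value} is
\[
 B(x)=\min_{P}\ \max_{e\in P}\lambda_e(x),
\]
where $P$ ranges over the $s$-$t$ paths.

The following lemma is the main step. Its error bound is relative, and it is uniform in $x$.

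\begin{Lemma}\label{Lemma:step}
Consider an affine network with at most $m+1$ edges. Let $Y$ be uniform on $\{-1,1\}^N$ and let $Y'$ be uniform on $\Omega$. For every $x\in\mathbb R^N$,
\[
 \bigl|\Exp[R(x+Y'/2)]-\Exp[R(x+Y/2)]\bigr|\leq5\cdot3^{-k}\,\Exp[R(x+Y/2)].
\]
\end{Lemma}

\begin{proof}
For a polynomial $f$ in $y=(y_1,\ldots,y_n)$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Let $\sigma_e$ be the conductances at $x$. The conductances at $x+\zeta y/2$ are
\[
 \sigma_e(\zeta)=\sigma_e\exp(-\zeta\mu_e(y)),\qquad\text{where}\quad
 \mu_e(y)=\frac14\sum_{u\in N}a_{eu}y_u,\quad\|\mu_e\|_1\leq\frac12.
\]
We let $\zeta$ be complex, define the resistance by~\eqref{eq:R}, and expand
\[
 F_y(\zeta)=\frac{R(x+\zeta y/2)}{R(x)}=1+\sum_{\ell\geq1}f_\ell(y)\zeta^\ell .
\]

\smallskip\noindent
\emph{Terms of high degree.}
Let $y\in\{-1,1\}^N$ and $|\zeta|\leq3$. The argument of $\sigma_e(\zeta)$ has absolute value at most $3/2$. Since $\cos(3/2)>0$, each $\sigma_e(\zeta)$ has positive real part. The matrix $\Lambda(\zeta)=D^{\top}\mathrm{diag}(\sigma_e(\zeta))D$ therefore satisfies
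\[
 \mathrm{Re}\,\bigl(h^*\Lambda(\zeta)h\bigr)=\sum_e\mathrm{Re}\,\sigma_e(\zeta)\,|(Dh)_e|^2>0
\]
for every complex vector $h\neq0$, because $D$ has full column rank. In particular, $\Lambda(\zeta)$ is invertible. For $h=\Lambda(\zeta)^{-1}\one_s$, the resistance equals $h_s$, while $h^*\Lambda(\zeta)h=\overline{h_s}$. Hence $F_y$ is holomorphic in a neighborhood of the disc $|\zeta|\leq3$ and has positive real part on this disc.

For $\ell\geq1$, the number $3^\ell f_\ell(y)$ is twice the mean of $\omega^{-\ell}\,\mathrm{Re}\,F_y(3\omega)$ over the circle $|\omega|=1$. The positive function $\mathrm{Re}\,F_y(3\omega)$ has mean $F_y(0)=1$. This gives Carath\'eodory's bound $|f_\ell(y)|\leq2\cdot3^{-\ell}$, and so
\begin{equation}\label{eq:tail}
 \Bigl|F_y(1)-1-\sum_{\ell=1}^kf_\ell(y)\Bigr|\leq3^{-k}\qquad(\forall y\in\{-1,1\}^N).
\end{equation}

\smallskip\noindent
\emph{Terms of low degree.}
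Let $C$, $\Lambda$ and $Q$ be the matrices at $x$, and put $g=C^{1/2}D\Lambda^{-1}\one_s/\sqrt{R(x)}$. By~\eqref{eq:R}, $g$ is a unit vector. Let $U$ be the diagonal matrix with entries $U_e=\exp(-\zeta\mu_e(y))-1$. Then $\Lambda(\zeta)=\Lambda+D^{\top}C^{1/2}UC^{1/2}D$. For $\zeta$ near $0$, the Neumann series for its inverse gives
\begin{equation}\label{eq:neumann}
\begin{aligned}
 F_y(\zeta)-1&=\sum_{d\geq1}(-1)^d\,g^{\top}U(QU)^{d-1}g\\
 &=\sum_{d\geq1}(-1)^d\sum_{e_1,\ldots,e_d}g_{e_1}Q_{e_1e_2}\cdots Q_{e_{d-1}e_d}\,g_{e_d}\;U_{e_1}\cdots U_{e_d}.
\end{aligned}
\end{equation}
Each $U_e$ is a power series in $\zeta y$ without constant term. Thus only the terms with $d\leq\ell$ contribute to $f_\ell$, and $f_\ell$ is a homogeneous polynomial of degree $\ell$ or zero.

For a formal series $\sum_\ell h_\ell(y)\zeta^\ell$ with polynomial coefficients, define its norm to be $\sum_\ell\|h_\ell\|_1(2L)^{-\ell}$. This norm is subadditive and submultiplicative. The norm of $U_e$ is at most $\exp(1/(4L))-1\leq1/(2L)$. By Theorem~\ref{Theorem:SRS}, the $d$-th term of~\eqref{eq:neumann} has norm at most
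\[
 (2L)^{-d}\,|g|^{\top}|Q|^{d-1}|g|\leq(2L)^{-d}L^{d-1}\leq2^{-d}.
\]
Summing over $d$ yields $\sum_{\ell\geq1}\|f_\ell\|_1(2L)^{-\ell}\leq1$, and hence
\begin{equation}\label{eq:head}
 \sum_{\ell=1}^k\|f_\ell\|_1\leq(2L)^k.
\end{equation}

\smallskip\noindent
\emph{Comparison of the expectations.}
On $\{-1,1\}^N$, a monomial of degree at most $k$ is either $1$ or a product of at most $k$ distinct coordinates. Its expectations under $Y$ and $Y'$ thus differ by at most $\beta$. From~\eqref{eq:tail} and~\eqref{eq:head}, we obtain
\[
 \bigl|\Exp[F_{Y'}(1)]-\Exp[F_Y(1)]\bigr|\leq2\cdot3^{-k}+\beta(2L)^k=3\cdot3^{-k}.
\]
Finally, $\sigma_e(1)\leq\ee^{1/2}\sigma_e$ for all $e$ and all $y\in\{-1,1\}^N$. So $F_y(1)\geq\ee^{-1/2}$ by monotonicity and homogeneity. The lemma follows from $3\ee^{1/2}<5$.
\end{proof}

\begin{Theorem}\label{Theorem:resistance}
Every affine network with at most $m+1$ edges satisfies
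\[
 \ee^{-\eta}\,\Exp[R(X)]\leq\Exp[R(X')]\leq\ee^{\eta}\,\Exp[R(X)].
\]
\end{Theorem}

\begin{proof}
Let $X^{(\tau)}$ be the vector~\eqref{eq:x} when $y^1,\ldots,y^\tau$ are uniform on $\Omega$, the other vectors are uniform on $\{-1,1\}^N$, and all are independent. Then $X^{(0)}$ and $X^{(T)}$ have the distributions of $X$ and $X'$. Condition on all vectors except $y^\tau$, apply Lemma~\ref{Lemma:step}, and average. This shows that $\Exp[R(X^{(\tau)})]/\Exp[R(X^{(\tau-1)})]$ lies in $[1-\theta,1+\theta]$, where $\theta=5\cdot3^{-k}\leq\eta/(2T)$. The interval is contained in $[\ee^{-2\theta},\ee^{2\theta}]$. Multiplying over $\tau=1,\ldots,T$ proves the claim.
\end{proof}

It follows that $B(X)$ and $B(X')$ have nearly the same distribution, up to a shift of $2\Delta$.

\begin{Cor}\label{Cor:bottleneck}
Consider an affine network with at most $m$ edges. Let $(Z,Z')$ be either $(X,X')$ or $(X',X)$. For every real $b$,
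\[
 \Pr[B(Z)\geq b]\leq\ee^{2\eta}\bigl(\Pr[B(Z')>b-2\Delta]+\delta\bigr).
\]
\end{Cor}

\begin{proof}
By adding the same constant to all $\lambda_e$, we may assume that $b=\Delta$. Put $\rho=\exp(B(x)/2)$. Some $s$-$t$ path consists of edges of resistance at most $\rho$. The vertices reachable from $s$ through edges of resistance less than $\rho$ form a set that misses $t$, and the edges leaving this set have total conductance at most $m/\rho$. Rayleigh monotonicity, applied to this path and to this cut, gives
\[
 \rho/m\leq R(x)\leq m\rho .
\]
Since $\exp(\Delta/2)\geq m/\delta$, we have $R(x)\geq1/\delta$ when $B(x)\geq\Delta$, and $R(x)\leq\delta$ when $B(x)\leq-\Delta$.

Add an edge between $s$ and $t$ carrying the zero function. The new affine network has resistance $R^+(x)=R(x)/(1+R(x))$. As $1/(1+\delta)\geq\ee^{-\eta}$, we get
\[
 \ee^{-\eta}\chi[B(x)\geq\Delta]\leq R^+(x)\leq\chi[B(x)>-\Delta]+\delta,
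\]
where $B$ still refers to the original network. Theorem~\ref{Theorem:resistance} gives $\Exp[R^+(Z)]\leq\ee^\eta\,\Exp[R^+(Z')]$, and the claim follows.
\end{proof}

\subsection{Cut Events}

For a cut event, the shift in Corollary~\ref{Cor:bottleneck} can be undone by moving the arrival times of at most two players. Such a move hardly changes the distribution of $X$. The estimate that we need is familiar from the use of binomial noise in differential privacy~\cite{DKMMN}.

\begin{Lemma}\label{Lemma:shift}
Let $z\in\mathbb Z^N$ have at most two non-zero entries and satisfy $\sum_u|z_u|\leq6\Delta$. For every $A\subseteq\mathbb Z^N$,
\[
 \Pr[X+z\in A]\leq\ee^{\eta}\Pr[X\in A]+\delta.
\]
\end{Lemma}

\begin{proof}
Put $W=\sqrt{T\Delta/2}$. The choice of $T$ gives $W\geq50\Delta^2/\eta\geq6\Delta$ and $W/T\leq\eta/(100\Delta)$. Call $x$ \emph{typical} if $|x_u-T/2|\leq W$ whenever $z_u\neq0$. By Hoeffding's inequality~\cite{Hoeffding}, $X$ fails to be typical with probability at most
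\[
 4\exp(-2W^2/T)=4\ee^{-\Delta}\leq4(\delta/m)^2\leq\delta .
\]
Suppose that the integers $a$ and $a+1$ lie in $[T/2-2W,\,T/2+2W]$. Then so does $T-a$. Since $4W/T\leq1/2$,
\[
 \Bigl|\ln\frac{\Pr[X_u=a+1]}{\Pr[X_u=a]}\Bigr|=\Bigl|\ln\frac{T-a}{a+1}\Bigr|
 \leq\ln\frac{1+4W/T}{1-4W/T}\leq\frac{16W}{T}\leq\frac{\eta}{6\Delta}.
\]
For a typical $x$, we reach $x+z$ by at most $6\Delta$ unit steps inside this interval. Hence $\Pr[X=x]\leq\ee^\eta\Pr[X=x+z]$. Summing over the typical $x$ with $x+z\in A$ completes the proof.
\end{proof}

\begin{Theorem}\label{Theorem:events}
Let $m\geq n\geq2$ and let $0<\eps<1$ be rational. Let $\Ev$ be a cut event of network size less than $m$. Put $p=|\Ev|/n!$, and let $p'$ be the fraction of the entries of $\List(n,m,\eps)$ that belong to $\Ev$. Then
\[
 (1-\eps)p\leq p'\leq(1+\eps)p.
\]
\end{Theorem}

\begin{proof}
Write $\Ev=\Ev(i,J,\Gamma)$. We may assume that $\Ev\neq\emptyset$ and $\Ev\neq\Pi_N$.

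Contract all edges of $\Gamma$ labeled $r$. The terminals stay distinct because $\Ev\neq\emptyset$. Give each remaining edge the function $\lambda_e(x)=x_{\lab(e)}-x_i$. If $J=\{j\}$, add an edge between $s$ and $t$ with the function $x_i-x_j$. Every edge now carries a function $x_u-x_{u'}$ with $u\neq u'$. Call it \emph{open for $\pi$} if $u$ comes before $u'$ in $\pi$. Then $\pi\in\Ev$ if and only if no $s$-$t$ path is open for $\pi$. Since $\Ev\neq\Pi_N$, an $s$-$t$ path exists. After deleting loops and the components that do not contain $s$, we have an affine network with at most $m$ edges.

Suppose that $\pi$ sorts the players by non-decreasing values of $x$, with ties broken in any way. An edge with $\lambda_e(x)<0$ is open, and an edge with $\lambda_e(x)>0$ is not. Consequently,
\[
 B(x)>0\ \Longrightarrow\ \pi\in\Ev\ \Longrightarrow\ B(x)\geq0 .
\]
Sorting by $X$ and breaking ties uniformly at random produces a uniformly random permutation, by symmetry. Sorting by $X'$ and breaking ties by index produces a uniformly random entry of the list. Therefore
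\begin{equation}\label{eq:sandwich}
 \Pr[B(X)>0]\leq p\leq\Pr[B(X)\geq0],\qquad
 \Pr[B(X')>0]\leq p'\leq\Pr[B(X')\geq0].
\end{equation}

Put $z=-2\Delta\one_i-4\Delta\one_J$. No label of $\Gamma$ lies in $J\cup\{i\}$, so $\lambda_e(x+z)=\lambda_e(x)+2\Delta$ for every edge, including the added one. Thus $B(x+z)=B(x)+2\Delta$. Using~\eqref{eq:sandwich}, then Corollary~\ref{Cor:bottleneck} with $b=0$, and then Lemma~\ref{Lemma:shift}, we obtain
\begin{align*}
 p'&\leq\ee^{2\eta}\bigl(\Pr[B(X)>-2\Delta]+\delta\bigr)
 =\ee^{2\eta}\bigl(\Pr[B(X+z)>0]+\delta\bigr)\\
 &\leq\ee^{2\eta}\bigl(\ee^\eta\Pr[B(X)>0]+2\delta\bigr)\leq\ee^{3\eta}(p+2\delta).
\end{align*}
For the other direction, we use Lemma~\ref{Lemma:shift} first and then Corollary~\ref{Cor:bottleneck} with $b=2\Delta$:
\begin{align*}
 p&\leq\Pr[B(X+z)\geq2\Delta]\leq\ee^\eta\Pr[B(X)\geq2\Delta]+\delta\\
 &\leq\ee^{3\eta}\bigl(\Pr[B(X')>0]+\delta\bigr)+\delta\leq\ee^{3\eta}(p'+2\delta).
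\end{align*}
Lemma~\ref{Lemma:LB} gives $2\delta=\eta/n^2\leq\eta p$. Hence $p'\leq\ee^{4\eta}p\leq(1+\eps)p$ and $p'\geq(\ee^{-3\eta}-\eta)p\geq(1-\eps)p$.
\end{proof}

\subsection{0-1 Weighted Complete Graph}

We return to Algorithm~\ref{algo}, which averages over $\List(n,n^2,\eps)$.

\begin{Theorem}\label{Theorem:01}
For a simple MCST-saving game, the output of Algorithm~\ref{algo} satisfies $|\phi^A_i-\phi_i|\leq\eps\phi_i$ for all $i\in N$.
\end{Theorem}

\begin{proof}
Fix $i$ and take the cut events $\Ev_j$ of Theorem~\ref{Theorem:decomp}. Let $p_j$ and $p'_j$ be their frequencies in $\Pi_N$ and in the list. Then $\phi_i=\sum_jp_j$ and $\phi^A_i=\sum_jp'_j$. Theorem~\ref{Theorem:events} gives $|p'_j-p_j|\leq\eps p_j$ for every $j$.
\end{proof}

The theorem includes the case $\phi_i=0$, so null players need not be removed beforehand.

\subsection{Non-negatively Weighted Complete Graph}

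Let $\gamma_1<\cdots<\gamma_H$ be the distinct positive values of $w$, and put $\gamma_0=0$. For $1\leq h\leq H$, let $(N,v^{[h]})$ be the simple MCST-saving game with weights $w^{[h]}(e)=\chi[w(e)\geq\gamma_h]$. Then
\begin{equation}\label{eq:layers}
 v=\sum_{h=1}^H(\gamma_h-\gamma_{h-1})\,v^{[h]}.
\end{equation}
This is the decomposition of Norde, Moretti and Tijs~\cite{NMT}, in the form given in~\cite[Corollary 4.6]{JM}. It holds because $w=\sum_h(\gamma_h-\gamma_{h-1})w^{[h]}$, and because a tree found by Kruskal's algorithm for $w$ is also minimum for every $w^{[h]}$.

\begin{Theorem}\label{Theorem:main}
Let $n\geq2$ and let $0<\eps<1$ be rational. For every MCST-saving game with $n$ players and non-negative edge weights, the output of Algorithm~\ref{algo} satisfies
\[
 (1-\eps)\phi_i\leq\phi^A_i\leq(1+\eps)\phi_i\qquad(\forall i\in N).
\]
The algorithm is deterministic, and its list of permutations depends only on $n$ and $\eps$. For rational weights, its running time is $\exp(\tO(\eps^{-2}\log^3n))$ times a polynomial in the input length.
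\end{Theorem}

\begin{proof}
Let $\phi^{[h]}$ be the Shapley value of $(N,v^{[h]})$, and let $\phi^{A[h]}$ be the output of the algorithm on this game. The same list is used for all these games. Both the Shapley value and the average over a fixed list are linear in the game. By~\eqref{eq:layers} and Theorem~\ref{Theorem:01},
\[
 |\phi^A_i-\phi_i|\leq\sum_{h=1}^H(\gamma_h-\gamma_{h-1})\bigl|\phi^{A[h]}_i-\phi^{[h]}_i\bigr|
 \leq\eps\sum_{h=1}^H(\gamma_h-\gamma_{h-1})\phi^{[h]}_i=\eps\phi_i .
\]
Each permutation requires $n$ minimum spanning tree computations. The running time now follows from Lemma~\ref{Lemma:size} with $m=n^2$.
\end{proof}

\section{Further Applications}\label{section:applications}

Throughout this section, $\Gamma$ is a contact network of size less than $m$, where $m\geq n\geq2$, and $0<\eps<1$ is rational. We assume that $N$ connects $\Gamma$ and that the empty coalition does not. The algorithms below only test whether given coalitions connect $\Gamma$, so $\Gamma$ need not be written down. The setting covers the following cases.
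\begin{enumerate}
\item[(a)] A monotone Boolean formula with fewer than $m$ leaves. Conjunction and disjunction become series and parallel composition.
\item[(b)] Connectivity between two terminals of a simple undirected graph with $q$ vertices, where the players are the edges or the non-terminal vertices. For vertex players we subdivide the edges as in Theorem~\ref{Theorem:decomp}. We can take $m=O(q^2)$.
\item[(c)] The same problem for a simple directed graph. There is a path of length at most $2\ell$ from $a$ to $b$ if and only if, for some vertex $a'$, there are paths of length at most $\ell$ from $a$ to $a'$ and from $a'$ to $b$. For length at most one, the condition is a constant or a single variable, namely the arc or its head. This recursion of Savitch~\cite{Savitch} gives a monotone formula with at most $(2q)^{\lceil\log_2q\rceil}$ leaves. We can take $\log m=O(\log^2q)$.
\end{enumerate}
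In each case a test takes time polynomial in the size of the formula or graph. The algorithms below therefore take time $\exp(\tO(\eps^{-2}\log^3m))$, up to a factor polynomial in the input length. This is $\exp(\tO(\eps^{-2}\log^3q))$ in case~(b) and $\exp(\tO(\eps^{-2}\log^6q))$ in case~(c).

\subsection{Shapley--Shubik Index}

The Shapley--Shubik index of $\Gamma$ is the Shapley value of the game $v_\Gamma(S)=\chi[S\text{ connects }\Gamma]$.

\begin{Cor}\label{Cor:SS}
For every player, the average marginal contribution in $v_\Gamma$ over $\List(n,m,\eps)$ differs from the Shapley--Shubik index by at most $2\eps$.
\end{Cor}

\begin{proof}
Fix $i$. Obtain $\Gamma^0$ from $\Gamma$ by deleting the edges labeled $i$, and obtain $\Gamma^1$ by relabeling them $r$. The marginal contribution of $i$ in $\pi$ equals
\[
 \chi[\pi\in\Ev(i,\emptyset,\Gamma^0)]-\chi[\pi\in\Ev(i,\emptyset,\Gamma^1)].
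\]
By Theorem~\ref{Theorem:events}, the average of each term has error at most $\eps$.
\end{proof}

\subsection{Percolation Threshold}

Let $\Rel(p)$ be the probability that a random coalition connects $\Gamma$, when it contains each player independently with probability $p$. Put $\Rel(p)=1$ for $p>1$. With edges as players in cases~(b) and~(c), this is the two-terminal reliability, for which Feng, Fu and Guo~\cite{FFG} gave an FPRAS. We obtain a weaker guarantee, which allows a small change in $p$, but we obtain it deterministically.

\begin{Theorem}\label{Theorem:reliability}
Given a rational $p$ with $1/n^2\leq p<1$, one can deterministically compute, with $\exp(\tO(\eps^{-2}\log^3m))$ tests, a number $\Rel^A(p)$ such that
\[
 \Rel((1-\eps)p)-\eps\leq\Rel^A(p)\leq\Rel((1+\eps)p)+\eps .
\]
\end{Theorem}

\begin{proof}
Put $\Psi(b)=\Pr[X_1<b]$, and let $a$ be the largest integer with $\Psi(a)\leq p$. Define $\Rel^A(p)$ as the probability that $\{u\mid X'_u<a\}$ connects $\Gamma$. It is computed by running through $\Omega^T$.

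Contract the edges labeled $r$, delete loops and the components that do not contain $s$, and put $\lambda_e(x)=x_{\lab(e)}$. In this affine network, $B(x)\geq b$ holds if and only if $\{u\mid x_u<b\}$ does not connect $\Gamma$. Thus
\[
 \Pr[B(X)\geq b]=1-\Rel(\Psi(b)),\qquad\Pr[B(X')\geq a]=1-\Rel^A(p).
\]
We have $\ee^{2\eta}(\xi+\delta)\leq\xi+\eps$ for $0\leq\xi\leq1$, and $B(X)$ is an integer. Corollary~\ref{Cor:bottleneck}, applied with $(Z,b)=(X',a)$ and with $(Z,b)=(X,a+2\Delta)$, therefore gives
\[
 \Rel(\Psi(a+1-2\Delta))-\eps\leq\Rel^A(p)\leq\Rel(\Psi(a+2\Delta))+\eps .
\]
Lemma~\ref{Lemma:shift} gives $\Psi(b+2\Delta)\leq\ee^\eta\Psi(b)+\delta$ for all $b$. Since $\Psi(a)\leq p<\Psi(a+1)$ and $\delta\leq\eta p$, we get
\[
 \Psi(a+2\Delta)\leq\ee^\eta p+\delta\leq(1+\eps)p,\qquad
 \Psi(a+1-2\Delta)\geq\ee^{-\eta}(p-\delta)\geq(1-\eps)p .
\]
The claim follows because $\Rel$ is non-decreasing.
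\end{proof}

The \emph{percolation threshold} of $\Gamma$ is the number $p_c\in(0,1)$ with $\Rel(p_c)=1/2$.

\begin{Cor}\label{Cor:threshold}
For $\eps\leq1/4$, one can deterministically compute $p_c$ within relative error $O(\eps)$ with $\exp(\tO(\eps^{-2}\log^3m))$ tests.
\end{Cor}

\begin{proof}
The inequality $p(1-p)\Rel'(p)\geq\Rel(p)(1-\Rel(p))$ of Moore and Shannon~\cite{MS}, valid for every monotone event, shows that $\Rel(p)/(p(1-\Rel(p)))$ is non-decreasing on $(0,1)$. Put $K=(1+2\eps)/(1-2\eps)$. It follows that $\Rel(p)\geq1/2-\eps$ implies $p\geq p_c/K$, and that $\Rel(p)\leq1/2+\eps$ implies $p\leq Kp_c$.

Evaluate $\Rel^A$ at the $O(\eps^{-1}\log n)$ points $(1+\eps)^\ell/n^2<1$, where $\ell=0,1,\ldots$. Let $\hat p$ be the first point with $\Rel^A(\hat p)\geq1/2$, and put $\hat p=1$ if there is none. Theorem~\ref{Theorem:reliability} gives $(1+\eps)\hat p\geq p_c/K$. If $\hat p=1/n^2$, then $\hat p\leq1/(2n)\leq p_c$, because $\Rel(p)\leq np$. Otherwise, the preceding point is at least $\hat p/(1+\eps)$ and its estimate is below $1/2$. This gives $(1-\eps)\hat p/(1+\eps)\leq Kp_c$. In both cases $|\hat p-p_c|=O(\eps)p_c$.
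\end{proof}

\section{Summary of Contributions and Conclusions}\label{section:conclusion}

\subsection{MCST Game}

In terms of cost shares, the main theorem reads as follows.

\begin{Cor}
Let $(N,c)$ be an MCST game with non-negative edge weights and Shapley value $\varphi$. Let $\phi^A$ be the output of Algorithm~\ref{algo}, and put $\varphi^A_i=w(r,i)-\phi^A_i$. Then the following statements hold.
\begin{description}
\item[\rm(1)] $\sum_{i\in N}\varphi^A_i=c(N)$.
\item[\rm(2)] $|\varphi^A_i-\varphi_i|\leq\eps\,(w(r,i)-\varphi_i)$ for all $i\in N$.
\item[\rm(3)] $\varphi^A_i\leq w(r,i)$ for all $i\in N$, with equality if and only if $\varphi_i=w(r,i)$.
\end{description}
\end{Cor}

\begin{proof}
The marginal contributions in any permutation add up to $v(N)$, which gives~(1). Statements~(2) and~(3) follow from Theorem~\ref{Theorem:main} and $\phi_i=w(r,i)-\varphi_i\geq0$.
\end{proof}

\subsection{Concluding Remarks}

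We have shown that, for fixed accuracy, the relative-error guarantee of Jimbo and Matsui for MCST-saving games can be achieved without randomness in quasi-polynomial time. One explicit list of permutations works for all non-negative edge weights and all players. The constants in~\eqref{eq:param} are large, and the algorithm is not meant to compete with sampling in practice.

We leave open whether polynomial time is possible for each fixed $\eps$. In our bound, one factor $\log^2n$ in the exponent comes from the polynomial gap between a resistance and its bottleneck. The remaining factor $\log n$ comes from controlling the arrival times far into their tails. A deterministic scheme with running time polynomial in both $n$ and $1/\eps$ is also open.

\begin{thebibliography}{99}\small

\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, R.~Peralta: Simple constructions of almost $k$-wise independent random variables. Random Structures \& Algorithms 3, 289--304 (1992).

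\bibitem{AHL} V.~Ambegaokar, B.~I.~Halperin, J.~S.~Langer: Hopping conductivity in disordered systems. Physical Review B 4, 2612--2620 (1971).

\bibitem{Ando} K.~Ando: Computation of the Shapley value of minimum cost spanning tree games: \#P-hardness and polynomial cases. Japan Journal of Industrial and Applied Mathematics 29, 385--400 (2012).

\bibitem{AK} K.~Ando, S.~Kato: Reduction of ultrametric minimum cost spanning tree games to cost allocation games on rooted trees. Journal of the Operations Research Society of Japan 53 (2010).

\bibitem{AT} K.~Ando, K.~Takase: Monte Carlo algorithm for calculating the Shapley values of minimum cost spanning tree games. Journal of the Operations Research Society of Japan 63 (2020).

\bibitem{Bird} C.~G.~Bird: On cost allocation for a spanning tree: a game theoretic approach. Networks 6, 335--350 (1976).

\bibitem{CGLLS} E.~Chattopadhyay, J.~Gaitonde, C.~H.~Lee, S.~Lovett, A.~Shetty: Fractional pseudorandom generators from any Fourier level. In: Proc.\ CCC (2021). arXiv:2008.01316.

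\bibitem{CHHL} E.~Chattopadhyay, P.~Hatami, K.~Hosseini, S.~Lovett: Pseudorandom generators from polarizing random walks. Theory of Computing 15 (2019).

\bibitem{COSW} Y.-B.~Choe, J.~G.~Oxley, A.~D.~Sokal, D.~G.~Wagner: Homogeneous multivariate polynomials with the half-plane property. Advances in Applied Mathematics 32, 88--187 (2004).

\bibitem{CK} A.~Claus, D.~J.~Kleitman: Cost allocation for a spanning tree. Networks 3, 289--304 (1973).

\bibitem{DMVZ} D.~Doron, J.~Murtagh, S.~Vadhan, D.~Zuckerman: Spectral sparsification via bounded-independence sampling. In: Proc.\ ICALP (2020). arXiv:2002.11237.

\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, M.~Naor: Our data, ourselves: privacy via distributed noise generation. In: Proc.\ EUROCRYPT (2006).

\bibitem{FFG} W.~Feng, Y.~Fu, H.~Guo: Approximating two-terminal network reliability. arXiv:2608.02523 (2026).

\bibitem{Hoeffding} W.~Hoeffding: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13--30 (1963).

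\bibitem{JM} T.~Jimbo, T.~Matsui: Approximating the Shapley value of minimum cost spanning tree games: an FPRAS for saving games. arXiv:2603.22843 (2026).

\bibitem{Kane} D.~M.~Kane: A small PRG for polynomial threshold functions of Gaussians. In: Proc.\ FOCS (2011).

\bibitem{Kar} A.~Kar: Axiomatization of the Shapley value on minimum cost spanning tree games. Games and Economic Behavior 38, 265--277 (2002).

\bibitem{MS} E.~F.~Moore, C.~E.~Shannon: Reliable circuits using less reliable relays. Journal of the Franklin Institute 262 (1956). For general monotone events, see G.~Grimmett: Percolation, 2nd edn., Section~2.5. Springer (1999).

\bibitem{NN} J.~Naor, M.~Naor: Small-bias probability spaces: efficient constructions and applications. SIAM Journal on Computing 22, 838--856 (1993).

\bibitem{NMT} H.~Norde, S.~Moretti, S.~Tijs: Minimum cost spanning tree games and population monotonic allocation schemes. European Journal of Operational Research 154, 84--97 (2004).

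\bibitem{Savitch} W.~J.~Savitch: Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences 4, 177--192 (1970).

\bibitem{SRS} A.~Schild, S.~Rao, N.~Srivastava: Localization of electrical flows. In: Proc.\ SODA (2018). arXiv:1708.01632.

\bibitem{Shapley} L.~S.~Shapley: A value for $n$-person games. In: Contributions to the Theory of Games II, 307--317. Princeton University Press (1953).

\bibitem{TA} K.~Takase, K.~Ando: An approximation algorithm for the Shapley value of minimum cost spanning tree games (in Japanese). RIMS K\^oky\^uroku 2108 (2019).

\end{thebibliography}

\end{document}
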